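# A PAC-Bayesian Percolation Bound for Feed-Forward Graphical Models with Application to Hierarchical Co-clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchy of soft clusterings loses information at every level, but its known PAC-Bayesian bound charges every table in full. We show that the charge can be multiplied by the probability that the table is connected to the output in a percolation process. In this process each node is open with probability equal to the Kullback-Leibler contraction coefficient of its own learned table. The result holds for finite feed-forward Bayesian networks that predict by sampling, with any graph, any bounded loss, and any data distribution. Consider a $b$-ary hierarchy on $d$ variables with $n$ values each, a fixed number of clusters per node, and contraction at most $\eta>1/b$. For small $\varepsilon$, its sample complexity is of order $n\,d^{\,1+\log_b\eta}/\varepsilon^2$, up to a logarithmic factor. For $\eta<1/b$ it is bounded in $d$. The technical contributions are:

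- A PAC-Bayesian theorem in which the divergence is measured after any channel that is less noisy than the predictions. The predictions need not be recoverable from the output of this channel.
- A bound in terms of the Laplace transform of the description length reached by the percolation.
- A converse on every graph. At zero empirical loss, noisy-OR networks attain this bound with leading constant one, up to logarithmic terms and a doubly logarithmic overhead per node.
- A matching lower bound for all learning algorithms, in the worst case over tables, whenever the reached description length has second moment comparable to its squared mean.

## 1. Introduction

Predictors for high-dimensional data are often assembled from small parts. Groups of variables are summarized, the summaries are summarized again, and the last summary is the prediction. The number of parameters grows with the dimension, and most generalization bounds grow with it. However, a parameter can contribute to overfitting only if its effect reaches the output.

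Consider a company in which clerks report to managers, managers report to directors, and each report is occasionally misread. Together the clerks may remember every past customer. How much of that memory can show up in the decisions of the board? A fact known to one clerk is almost certainly lost on the way up. To arrive reliably it must be stored many times, or encoded, and this uses up the clerks' memory. The capacity of the company to overfit may therefore be much smaller than its total memory.

Seldin and Tishby (n.d.) analyze such hierarchies as a way to extend co-clustering to many dimensions. They conclude that generalization depends on how much information travels up the tree, and they leave more general graphical models open. Their bound is a sum of one mutual information term per table. No term depends on what happens between its table and the root, and the sum is at least linear in the number of variables.

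This paper determines, in the worst case, the effect of the information lost on the way. Let $\eta_v$ be the contraction coefficient of the table at node $v$, and open each node independently with probability $\eta_v$. Let $\Lambda$ be the total description length of the tables that can be reached from the output through open nodes. For a network with zero empirical loss on $N$ examples, the expected loss $L$ satisfies
$$1-L\ \ge\ \mathbb E\,e^{-\Lambda/N}$$
up to lower-order terms. On every graph there are networks that come close to equality. For general empirical loss, the usual PAC-Bayesian inequality holds, up to logarithmic terms, with $\mathbb E\Lambda$ in place of the full description length.

In section 2 we prove the underlying PAC-Bayesian theorem. In section 3 we apply it to graphical models, using the information percolation argument of Polyanskiy and Wu (2017). Section 4 gives the converses. In section 5 we return to hierarchical co-clustering and find its sample complexity. Related work is discussed in section 6.

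## 2. PAC-Bayesian Generalization Bounds

All sample spaces, alphabets, and hypothesis spaces are finite. Real-valued tables are handled in section 5. We write $D$ for the KL-divergence and $D_b(a\|a')$ for the divergence between Bernoulli distributions with biases $a$ and $a'$. We use the convention $0\cdot\infty=0$.

### 2.1 Randomized Predictors and Views

Let $S=(Z_1,\dots,Z_N)$ be an i.i.d. sample from an unknown distribution $p$. A hypothesis $\theta\in\Theta$ may predict at random, and $l_\theta(z)\in[0,1]$ denotes its expected loss on $z$. For a distribution $\mathcal Q$ over $\Theta$ put
$$l_{\mathcal Q}(z)=\mathbb E_{\mathcal Q}\,l_\theta(z),\qquad L(\mathcal Q)=\mathbb E_p\,l_{\mathcal Q}(Z),\qquad \hat L(\mathcal Q)=\frac1N\sum_{i=1}^N l_{\mathcal Q}(Z_i).$$

Let $V$ be a channel with input $\theta$ and output $T$, fixed before the sample is drawn. Write $\mathcal QV$ for the law of $T$ when $\theta\sim\mathcal Q$. We call $V$ a *view* if
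$$D_b\big(l_{\mathcal Q}(z)\,\|\,l_{\mathcal Q'}(z)\big)\le D(\mathcal QV\|\mathcal Q'V)\qquad\text{for all }z,\ \mathcal Q,\ \mathcal Q'. \tag{1}$$
In the terminology of Körner and Marton (1977), $V$ is less noisy than each of the channels $\theta\mapsto\mathrm{Bernoulli}(l_\theta(z))$.

### 2.2 PAC-Bayesian Theorem

Let $D_b^+(a\|a')$ equal $D_b(a\|a')$ if $a'>a$, and zero otherwise. It is nonincreasing in $a$ and nondecreasing in $a'$. Let $\hat L_+=\lceil N\hat L\rceil/N$, and for $\delta\in(0,1)$ let
$$\Delta(K)=\ln\frac{(N+1)(K+1)(K+2)}{\delta}.$$

**Theorem 1 (PAC-Bayesian bound for views)** *Fix a view $V$ and a prior $\mathcal P$. With probability at least $1-\delta$, for all $\mathcal Q$ simultaneously,*
$$D_b^+\big(\hat L_+(\mathcal Q)\,\|\,L(\mathcal Q)\big)\le\frac{K+\Delta(K)}{N},\qquad K=\big\lceil D(\mathcal QV\|\mathcal PV)\big\rceil. \tag{2}$$

**Remarks:**

1. The identity channel is a view. It gives the bound of Seeger (2002) and Maurer (2004), up to rounding and logarithmic terms. By the data processing inequality, no other view gives a larger $K$.
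2. If the loss could be simulated from $T$ and $z$, we could treat $T$ as the hypothesis and apply the classical theorem. Condition (1) asks for less. Suppose a binary prediction is flipped with probability $(1-\alpha)/2$. To simulate it one would reveal the hypothesis with probability $\alpha$. For (1), probability $\alpha^2$ is enough.

The proof has two steps. We first prove an inequality for averages over an arbitrary event, and then apply it to the event that (2) fails.

### 2.3 An Inequality for Averages

**Lemma 2** *Let $\Omega$ be a set of samples with $p^N(\Omega)>0$, and assign a distribution $\mathcal Q_S$ to each $S\in\Omega$. Put $\hat a=\mathbb E[\hat L(\mathcal Q_S)\mid\Omega]$ and $a=\mathbb E[L(\mathcal Q_S)\mid\Omega]$. Then*
$$N D_b(\hat a\|a)\le\mathbb E\big[D(\mathcal Q_SV\|\mathcal PV)\mid\Omega\big]+\ln\frac1{p^N(\Omega)}.$$

**Proof** For a law $M$ of the pair $(z,\theta)$, let $M^V$ be the resulting law of $(z,T)$. For any two such laws,
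$$D_b\big(\mathbb E_M\,l_\theta(z)\,\|\,\mathbb E_{M'}\,l_\theta(z)\big)\le D(M^V\|M'^V). \tag{3}$$
Indeed, draw a bit with bias $l_\theta(z)$. The left side is at most the divergence between the two laws of $(z,\text{bit})$. Apply the chain rule and use (1) conditionally on $z$.

Now draw $S\sim p^N(\cdot\mid\Omega)$, then $\theta\sim\mathcal Q_S$, and then $T\sim V(\cdot\mid\theta)$. Let $Z=Z_J$ for an independent uniform index $J$. Take
$$M=\mathrm{law}(Z,\theta),\qquad M'=p\otimes\mathrm{law}(\theta). \tag{4}$$
The mean losses under these laws are $\hat a$ and $a$. Also, $M^V=\mathrm{law}(Z,T)$ and $M'^V=p\otimes\mathrm{law}(T)$. Thus (3) gives
$$D_b(\hat a\|a)\le\mathbb E_T\,D(\mathrm{law}(Z\mid T)\|p).$$
The divergence is convex, and it is superadditive when its second argument is a product. Hence, for every value of $T$,
$$N D(\mathrm{law}(Z\mid T)\|p)\le\sum_{i}D(\mathrm{law}(Z_i\mid T)\|p)\le D(\mathrm{law}(S\mid T)\|p^N). \tag{5}$$
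The expectation of the right side is $I(S;T)+\ln(1/p^N(\Omega))$. Finally, $I(S;T)\le\mathbb E[D(\mathcal Q_SV\|\mathcal PV)\mid\Omega]$, because the difference is $D(\mathrm{law}(T)\|\mathcal PV)$. ∎

### 2.4 Proof of the PAC-Bayesian Bound for Views

**Proof of Theorem 1** Fix integers $0\le j\le N$ and $K\ge0$. Let $\Omega_{j,K}$ be the set of samples for which some $\mathcal Q$ satisfies
$$\hat L(\mathcal Q)\le j/N,\qquad D(\mathcal QV\|\mathcal PV)\le K,\qquad ND_b^+(j/N\,\|\,L(\mathcal Q))>K+\Delta(K).$$
Suppose this set has positive probability, and choose such a $\mathcal Q_S$ for each of its finitely many members. In lemma 2 we have $\hat a\le j/N$ and $a\ge\min_S L(\mathcal Q_S)$. By monotonicity,
$$K+\Delta(K)<ND_b(\hat a\|a)\le K+\ln\frac1{p^N(\Omega_{j,K})}.$$
So $p^N(\Omega_{j,K})\le e^{-\Delta(K)}$. These bounds sum to $\delta$ over $j$ and $K$, and every sample that violates (2) lies in some $\Omega_{j,K}$. ∎

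## 3. PAC-Bayesian Analysis of Graphical Models

### 3.1 Hypothesis Space

An example is a pair $z=(x,y)$. A *network* samples variables $C_1,\dots,C_s$ in order, drawing $C_v$ from a table $q_v(\cdot\mid C_{<v},x)$. The earlier variables on which this table depends are the *hidden parents* of $v$. The dependence on $x$ is unrestricted. The prediction is $C_s$, and its loss is $l(y,C_s)\in[0,1]$.

For a table $q$ and a law $r$ of $C_{<v}$, let $q_xr$ be the law of $C_v$ on input $x$. Let $r_B$ be the marginal of $r$ on the nodes in $B$. A *probe* for $q$ is a distribution $\nu$ over subsets $B\subseteq\{1,\dots,v-1\}$ such that
$$D(q_xr\|q_xr')\le\mathbb E_{B\sim\nu}\,D(r_B\|r'_B)\qquad\text{for all }x,\ r,\ r'. \tag{6}$$

The main example is the *$\eta$-probe*, which returns all hidden parents with probability $\eta$ and the empty set otherwise. The smallest $\eta$ for which it satisfies (6) is the *contraction coefficient* $\eta(q)\in[0,1]$. If a table ends by flipping a bit with probability $(1-\alpha)/2$, then $\eta(q)\le\alpha^2$ (Ahlswede and Gács, 1976). In general, $\eta(q)$ can be computed by examining pairs of rows (Ordentlich and Polyanskiy, 2022).

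The hypothesis space is $\Theta=\Theta_1\times\dots\times\Theta_s$. Each $\theta_v\in\Theta_v$ specifies a table and a probe $\nu_{\theta_v}$ for it. The graph and the contraction coefficients are therefore part of the hypothesis and can be learned.

We *explore* a network as follows. Initially only node $s$ is marked. For $v=s,s-1,\dots,1$, if $v$ is marked, we read $\theta_v$, draw $B_v\sim\nu_{\theta_v}$, and mark the nodes of $B_v$. Let $\mathcal R$ be the final set of marked nodes. The *transcript* is
$$T=(v,\theta_v,B_v)_{v\in\mathcal R}.$$
From now on $V$ is the channel $\theta\mapsto T$. Let $\pi_v(\mathcal Q)$ be the probability that $v\in\mathcal R$ when $\theta\sim\mathcal Q$. With $\eta$-probes, the exploration is site percolation started at the output.

### 3.2 Percolation Bounds

**Theorem 3 (Percolation bound)** *For every prior over networks, bound (2) holds for the transcript channel $V$. If $\mathcal P=\prod_v\mathcal P_v$ and $\mathcal Q=\prod_v\mathcal Q_v$, then*
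$$D(\mathcal QV\|\mathcal PV)=\sum_{v=1}^s\pi_v(\mathcal Q)\,D(\mathcal Q_v\|\mathcal P_v). \tag{7}$$

The average in (7) can be dominated by rare explorations that reach many nodes. The next theorem limits their effect. Fix code lengths $\ell_v$ with $\sum_{\theta_v}e^{-\ell_v(\theta_v)}\le1$ for each $v$, and define
$$\Lambda=\sum_{v\in\mathcal R}\ell_v(\theta_v),\qquad \Lambda_N(\theta)=-N\ln\mathbb E\big[e^{-\Lambda/N}\mid\theta\big].$$
By Jensen's inequality, $\Lambda_N(\theta)\le\mathbb E[\Lambda\mid\theta]$. We also need the binary Rényi divergence of order $1/2$:
$$D_{1/2}(a\|a')=-2\ln\Big(\sqrt{aa'}+\sqrt{(1-a)(1-a')}\Big)=-2\ln\cos\big(\arcsin\sqrt{a'}-\arcsin\sqrt a\big).$$
Its one-sided version $D_{1/2}^+$ is defined like $D_b^+$ and has the same monotonicity.

**Theorem 4 (Laplace transform bound)** *With probability at least $1-\delta$, for all $\theta\in\Theta$ simultaneously,*
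$$D_{1/2}^+\big(\hat L_+(\theta)\,\|\,L(\theta)\big)\le\frac{(1+1/N)K+\Delta(K)}{N},\qquad K=\lceil\Lambda_N(\theta)\rceil. \tag{8}$$
*When $\hat L(\theta)=0$, the left side equals $-\ln(1-L(\theta))$.*

**Discussion:** Take a single network with $\eta$-probes. In a tree, $\pi_v$ is the product of the contraction coefficients of the nodes above $v$. In a general graph it accounts for all routes to the output together. Suppose that every node has at most $b$ hidden parents and contraction at most $\eta<1/b$. A union bound over paths gives $\sum_v\pi_v\le1/(1-b\eta)$. The network is then charged for a constant number of tables, whatever its size. If every $\eta_v$ equals one, all tables with a path to the output are charged in full.

### 3.3 Proofs

The next lemma adapts the induction of Polyanskiy and Wu (2017), who compare a Bayesian network with its erasure counterpart. Here the unknown signal is the collection of tables, and these also determine the graph and the percolation probabilities.

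**Lemma 5** *The transcript channel is a view.*

**Proof** Fix $z=(x,y)$, $\mathcal Q$, and $\mathcal Q'$. Given $\theta$, run the network on $x$ and run the exploration independently. For $0\le v\le s$, let $T_v$ be the part of the transcript produced by nodes greater than $v$. Let $F_v$ be the set of nodes in $\{1,\dots,v\}$ that are marked at that point. It is a function of $T_v$. Put
$$O_v=(T_v,C_{F_v}),$$
and let $D_v$ be the divergence between the laws of $O_v$ under $\mathcal Q$ and $\mathcal Q'$.

We have $O_s=C_s$ and $O_0=T$. By data processing, the left side of (1) is at most $D_s$. It therefore suffices to show $D_v\le D_{v-1}$, and we may assume that $D_{v-1}$ is finite.

Let $U$ consist of $T_v$, the values $C_{F_v\setminus\{v\}}$, and, if $v\in F_v$, the parameter $\theta_v$. When $v\notin F_v$, both $O_v$ and $O_{v-1}$ equal $U$. When $v\in F_v$, the variable $O_v$ is a function of $(U,C_v)$, and $O_{v-1}$ is equivalent to $(U,B_v,C_{B_v})$. By the chain rule, it is enough to compare the conditional divergences of $C_v$ and of $(B_v,C_{B_v})$ given a value of $U$ for which $v\in F_v$.

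Such a value fixes the table $q$ and the probe $\nu$ at $v$. Let $r$ and $r'$ be the conditional laws of $C_{<v}$ under $\mathcal Q$ and $\mathcal Q'$. Given $U$ and $C_{<v}$, the variable $C_v$ has law $q(\cdot\mid C_{<v},x)$ in both cases. Its conditional divergence given $U$ is therefore $D(q_xr\|q_xr')$.

Given $U$ and $C_{<v}$, the set $B_v$ has law $\nu$ in both cases. The conditional divergence of $(B_v,C_{B_v})$ given $U$ is therefore $\mathbb E_{B\sim\nu}D(r_B\|r'_B)$. Inequality (6) completes the proof. ∎

**Proof of Theorem 3** The first statement follows from lemma 5 and theorem 1. For (7), apply the chain rule along the exploration. The partial transcript $T_v$ depends on $\theta$ only through $\theta_{v+1},\dots,\theta_s$. Given $T_v$, the parameter $\theta_v$ thus has law $\mathcal Q_v$ or $\mathcal P_v$. It contributes $D(\mathcal Q_v\|\mathcal P_v)$ exactly when $v$ is marked. The draw of $B_v$ given $\theta_v$ contributes nothing. ∎

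**Proof of Theorem 4** For $\beta\in(0,1)$ and distributions $r,r'$, put $\bar r=\beta r+(1-\beta)r'$ and
$$A_\beta(r,r')=\sum_{\omega:\ \bar r(\omega)>0}\frac{r(\omega)r'(\omega)}{\bar r(\omega)}.$$
We use three facts.

(i) The identity $\beta\sum r^2/\bar r+(1-\beta)A_\beta=1$ and a Taylor expansion give
$$\frac{1-\beta}{\beta}\big(1-A_\beta(r,r')\big)=\chi^2(r\|\bar r)=\lim_{h\downarrow0}\frac{2}{h^2}D\big(\bar r+h(r-\bar r)\,\|\,\bar r\big).$$

(ii) By the Cauchy-Schwarz and Jensen inequalities,
$$A_\beta(r,r')\ge\Big(\sum\sqrt{rr'}\Big)^2\ge e^{-D(r\|r')}.$$

(iii) For Bernoulli distributions, $\inf_\beta A_\beta=e^{-D_{1/2}}$. If both biases lie in $(0,1)$, the normalization of $\sqrt{rr'}$ equals $\bar r$ for some $\beta$, and the first inequality in (ii) is then an equality. Otherwise, let $\beta$ tend to $0$ or $1$.

Let $\Omega$ have positive probability. Assign to each $S\in\Omega$ a network $\theta_S$ with $\Lambda_N(\theta_S)\le K$, and use the notation of lemma 2 and its proof. Apply (3) to mixtures of the two laws in (4) and take the limit in (i). Together with (ii), this gives
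$$A_\beta\big(\mathrm{Bern}(\hat a),\mathrm{Bern}(a)\big)\ge A_\beta(M^V,M'^V)=\mathbb E_T\,A_\beta(\mathrm{law}(Z\mid T),p)\ge\mathbb E_T\,e^{-D(\mathrm{law}(Z\mid T)\|p)}. \tag{9}$$

For a transcript $t$, let $w(t)$ be the product of $\nu_{\theta_v}(B_v)$ over its entries. Then $V(t\mid\theta)$ equals $w(t)$ if $\theta$ agrees with the parameters listed in $t$, and zero otherwise. Let $\Omega_t$ be the set of $S\in\Omega$ for which $\theta_S$ agrees with $t$. It follows that
$$\Pr(T=t)=\frac{w(t)\,p^N(\Omega_t)}{p^N(\Omega)},\qquad \mathrm{law}(S\mid T=t)=p^N(\cdot\mid\Omega_t).$$
By (5), the right side of (9) is at least $\mathbb E\,[p^N(\Omega_T)^{1/N}]$.

Choose priors $\mathcal P_v\ge e^{-\ell_v}$. Under their product, $t$ has probability at least $w(t)e^{-\Lambda(t)}$, so these numbers sum to at most one. For $t$ in the support of $T$ define
$$u(t)=\frac{w(t)e^{-\Lambda(t)}}{\Pr(T=t)},\qquad g(t)=e^{-\Lambda(t)/N}.$$
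Then $\mathbb Eu\le1$, $g\le1$, and $\mathbb Eg\ge e^{-K/N}$. Moreover,
$$p^N(\Omega_t)^{1/N}=p^N(\Omega)^{1/N}g(t)\,u(t)^{-1/N}.$$
Jensen's inequality under the law tilted by $g$ gives
$$\mathbb E[g\,u^{-1/N}]\ge\mathbb Eg\left(\frac{\mathbb E[gu]}{\mathbb Eg}\right)^{-1/N}\ge(\mathbb Eg)^{1+1/N}.$$
Taking the infimum over $\beta$ in (9) and using (iii), we obtain
$$ND_{1/2}(\hat a\|a)\le(1+1/N)K+\ln\frac1{p^N(\Omega)}. \tag{10}$$

Finally, let $\Omega_{j,K}$ be the set of samples for which some $\theta$ has $\hat L(\theta)\le j/N$, $\Lambda_N(\theta)\le K$, and
$$ND_{1/2}^+(j/N\|L(\theta))>(1+1/N)K+\Delta(K).$$
As in section 2.4, monotonicity and (10) give $p^N(\Omega_{j,K})\le e^{-\Delta(K)}$. A union bound completes the proof. ∎

## 4. Tightness of the Bounds

In this section the loss is zero-one. Fix arbitrary distributions $\nu_v$ over subsets of $\{1,\dots,v-1\}$. They may, for example, be the $\eta_v$-probes of any directed acyclic graph. They determine the law of $\mathcal R$.

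Both converses use noisy-OR networks (Pearl, 1988). Given functions $f_v(x)\in\{0,1\}$, draw $B_v\sim\nu_v$ independently and set
$$C_v=f_v(x)\vee\bigvee_{u\in B_v}C_u. \tag{11}$$
By convexity and data processing, $\nu_v$ is a probe for this table. Unrolling (11) shows that $C_s$ is distributed as $\bigvee_{v\in\mathcal R}f_v(x)$.

### 4.1 Tightness of the Laplace Transform Bound

**Theorem 6** *Fix $N$, $\delta\in(0,1)$, and numbers $\lambda_v\ge0$. There are a distribution $p$ and a class of binary networks with probes $\nu_v$ and*
$$\ln|\Theta_v|\le\lambda_v+\ln\big(1+\ln(s/\delta)\big)$$
*such that, with probability at least $1-\delta$, some $\theta$ satisfies*
$$\hat L(\theta)=0,\qquad 1-L(\theta)=\mathbb E\exp\Big(-\frac1N\sum_{v\in\mathcal R}\lambda_v\Big).$$

**Discussion:** Take $\ell_v=\ln|\Theta_v|$, and suppose that the overhead $\ln(1+\ln(s/\delta))$ is at most $\xi\lambda_v$ at every node. By Jensen's inequality, the network in the theorem satisfies
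$$-\ln(1-L(\theta))\ge\frac{\Lambda_N(\theta)}{(1+\xi)N}.$$
Thus the leading term of (8), including its constant, cannot be improved on any graph using only the probes and the code lengths.

**Proof of Theorem 6** Let $|\Theta_v|=\lceil e^{\lambda_v}\ln(s/\delta)\rceil$. The input consists of independent bits $X_{v,j}$, one for each node $v$ and each $j\in\Theta_v$, with $\Pr(X_{v,j}=0)=e^{-\lambda_v/N}$. The label is always $0$. Use (11) with $f_v(x)=x_{v,\theta_v}$. Every network then has the stated expected loss.

A given bit $X_{v,j}$ vanishes on the whole sample with probability $e^{-\lambda_v}$. The probability that node $v$ has no such bit is
$$(1-e^{-\lambda_v})^{|\Theta_v|}\le\delta/s.$$
If every node has one, selecting these bits gives $\hat L(\theta)=0$. ∎

### 4.2 Sample Complexity

Theorem 6 limits uniform bounds. The next theorem limits all learning algorithms, including those whose output is not a network. The *excess loss* of a predictor is its expected loss minus the infimum of $L$ over the class.

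Give node $v$ a budget of $k_v\in\{0,1,2,\dots\}$ bits. Let $\Gamma=\sum_{v\in\mathcal R}k_v$, assume that $\mu=\mathbb E\Gamma$ is positive, and put $\kappa=\mathbb E\Gamma^2/\mu^2$.

**Theorem 7**

*(a) For every class with probes $\nu_v$ and $|\Theta_v|\le2^{k_v}$, and every $p$, empirical loss minimization has mean excess loss at most $\sqrt{\mu\ln2/(2N)}$.*

*(b) There is such a class of noisy-OR networks with the following property. If*
$$\varepsilon\le\frac1{32\kappa}\qquad\text{and}\qquad N\le\frac{\mu}{2^{15}\kappa^3\varepsilon^2},$$
*then every learning algorithm has mean excess loss at least $\varepsilon$ under some $p$.*

When $\kappa$ is bounded, the worst-case sample complexity is therefore $\Theta(\mu/\varepsilon^2)$.

**Proof** For (a), apply lemma 2 to the set of all samples, with uniform priors and $\mathcal Q_S$ concentrated on the minimizer. By (7), the divergence is at most $\mu\ln2$. Pinsker's inequality gives $a\le\hat a+\sqrt{\mu\ln2/(2N)}$, and $\hat a\le\min_\theta L(\theta)$. Part (b) is proved in appendix A. ∎

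## 5. Application to Hierarchical Co-clustering

### 5.1 Discounted Mutual Information

Fix a feed-forward graph whose inputs are categorical variables $X_1,\dots,X_d$. The table $q_v$ now has arbitrary real probabilities as entries. It has $m_v\ge2$ columns and $n_v$ rows, one for each joint value of its observed and hidden parents. Following Seldin and Tishby, let $\bar q_v$ be the average row and put
$$\bar I_v=\frac1{n_v}\sum_{i=1}^{n_v}D\big(q_v(\cdot\mid i)\,\|\,\bar q_v\big).$$
Let $W=\sum_vn_vm_v$ and $G=(NW)^4$. For a set $\mathcal U$ of nodes define
$$(c_v,\eta_v)=\begin{cases}\big(n_v\bar I_v+m_v\ln(n_v+1),\ \ 1\big),&v\notin\mathcal U,\\[2pt] \big(n_vm_v\ln(G+1),\ \ \eta(q_v)\big),&v\in\mathcal U.\end{cases}$$
Let $\pi_v$ be the probability of reaching $v$ with the $\eta_v$-probes.

**Theorem 8** *For every $p$ and every loss in $[0,1]$, with probability at least $1-\delta$, for all tables $q=(q_v)$ and all sets $\mathcal U$ simultaneously,*
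$$D_b^+\Big(\hat L(q)+\frac2N\ \Big\|\ L(q)-\frac1N\Big)\le\frac{K+\Delta(K)}N,\qquad K=\Big\lceil1+\sum_v\pi_v(c_v+\ln2)\Big\rceil.$$

**Discussion:** The choice $\mathcal U=\emptyset$ gives a sum of mutual information terms as in Seldin and Tishby's bound, now for any feed-forward graph. Placing a node in $\mathcal U$ pays for an accurate description of its table and discounts the tables that feed it. In co-clustering the large tables are at the leaves, so it is natural to put the internal nodes in $\mathcal U$. Each term $n_i\bar I(X_i;C_i)$ is then multiplied by all the contraction coefficients on its path to the root.

### 5.2 High Dimensional Problems

Fix $b\ge2$, $m\ge2$, and $\eta\in(0,1]$. Consider a complete $b$-ary tree of depth $H\ge1$ with $d=b^H$ leaves. Leaf $i$ maps a variable $X_i$ with $n\ge2$ values to $m$ clusters by an arbitrary table. Each internal node maps the values of the $b$ nodes below it to at most $m$ values, by any table with contraction at most $\eta$. The root predicts a binary label under the zero-one loss.

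Let $N^*(\varepsilon)$ be the least sample size at which some algorithm has mean excess loss below $\varepsilon$ under every $p$. Put $\gamma=1+\log_b\eta$.

**Theorem 9** *There are constants $c,C>0$, depending only on $b$, $m$, and $\eta$, such that the following hold for $\varepsilon\le c$.*

*If $b\eta>1$, then*
$$c\,\frac{n\,d^{\gamma}}{\varepsilon^2}\ \le\ N^*(\varepsilon)\ \le\ C\,\frac{\big(n+\ln(d/\varepsilon)\big)\,d^{\gamma}}{\varepsilon^2}.$$

*If $b\eta<1$, then $\gamma<0$ and*
$$N^*(\varepsilon)\le C\,\frac{n\,d^\gamma+\ln(1/\varepsilon)}{\varepsilon^2}.$$

**Discussion:** The class has on the order of $nd$ parameters, so contraction below one lowers the exponent of $d$. For example, take a binary tree with binary internal variables, each flipped with probability $0.15$. Then $\eta\le0.49$, and the sample complexity is bounded in $d$. Treating the same noise as an erasure of probability $0.3$ would give a bound that grows like $d^{\log_2 1.4}$.

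### 5.3 Proofs

**Lemma 10** *Let $q$ be a table with $m$ columns, let $G\ge m$ be an integer, and put $\rho=m/G$. There is a table $\tilde q$ with entries in $\{0,1/G,\dots,1\}$ such that $\eta(\tilde q)\le\eta(q)+\rho$. Replacing $q$ by $\tilde q$ in any network changes the loss on each example by at most $\rho$.*

**Proof** Round every entry of $(1-\rho)q$ up to a multiple of $1/G$. Each row now sums to at most one. Add the deficit to its first entry. The result has the form $\tilde q=(1-\rho)q+\rho q'$ for some table $q'$. Convexity of the divergence gives $\eta(\tilde q)\le(1-\rho)\eta(q)+\rho$. The two networks can be coupled to agree with probability at least $1-\rho$. ∎

**Proof of Theorem 8** Let $\Theta_v$ be the disjoint union of two sets, each with prior mass $1/2$.

The first set consists of the tables with entries in $\{0,1/G,\dots,1\}$, each with the probe given by its own contraction coefficient. There are at most $(G+1)^{n_vm_v}$ of them, and the prior on them is uniform.

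The second set consists of the deterministic tables $h$, with the $1$-probe. Here we use a combinatorial prior, as Seldin and Tishby do: choose the vector of cluster sizes uniformly, and then choose $h$ uniformly given the sizes. There are at most $(n_v+1)^{m_v}$ such vectors. The product $\prod_i\bar q_v(h(i))$ is constant over tables with the same sizes, and its sum over them is at most one. Hence
$$\mathcal P_v(h)\ge\tfrac12(n_v+1)^{-m_v}\prod_i\bar q_v(h(i)).$$

For $v\in\mathcal U$, let $\mathcal Q_v$ be concentrated on the table $\tilde q_v$ of lemma 10. For $v\notin\mathcal U$, let $\mathcal Q_v$ draw each $h(i)$ independently from $q_v(\cdot\mid i)$. In both cases $D(\mathcal Q_v\|\mathcal P_v)\le c_v+\ln2$. Let $\mathcal P$ and $\mathcal Q$ be the products.

A prediction consults each table once, so sampling deterministic tables leaves its law unchanged. The rounding changes every loss by at most $\sum_vm_v/G\le W/G\le1/N$. Thus $\hat L_+(\mathcal Q)\le\hat L(q)+2/N$ and $L(\mathcal Q)\ge L(q)-1/N$.

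Coupling the two percolation processes gives $\pi_v(\mathcal Q)\le\pi_v+W/G$. Since $G\ge16$,
$$\sum_v(c_v+\ln2)\le W\big(1+\ln(G+1)\big)\le W\sqrt G.$$
By (7),
$$D(\mathcal QV\|\mathcal PV)\le\sum_v\pi_v(c_v+\ln2)+\frac{W^2}{\sqrt G}\le K.$$
Theorem 3 and monotonicity complete the proof. ∎

**Proof of Theorem 9** We begin with the upper bounds. The loss is affine in each row of each leaf table, so restricting the leaves to deterministic tables does not change its infimum. For internal nodes at depth $j=0,\dots,H-1$, put
$$\rho_j=\frac{\varepsilon}{4(2b)^j},\qquad G_j=\lceil m/\rho_j\rceil,\qquad\eta_j=\min(1,\eta+\rho_j).$$
At these nodes allow all tables on the grid of step $1/G_j$ with contraction at most $\eta_j$, and give them the $\eta_j$-probe. By lemma 10, the best loss in this finite class exceeds the original infimum by at most $\sum_jb^j\rho_j\le\varepsilon/2$.

A node at depth $j$ is reached with probability $\prod_{i<j}\eta_i\le e^{1/\eta}\eta^j$. In theorem 7(a) we may therefore take
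$$\mu\le e^{1/\eta}\Big[(b\eta)^H\lceil n\log_2m\rceil+\sum_{j<H}(b\eta)^j\big\lceil m^{b+1}\log_2(G_j+1)\big\rceil\Big].$$
Here $(b\eta)^H=d^\gamma$ and $\log_2(G_j+1)=O(j+\ln(1/\varepsilon))$. The sum is $O(d^\gamma\ln(d/\varepsilon))$ if $b\eta>1$, and $O(\ln(1/\varepsilon))$ if $b\eta<1$. Taking $N=\lceil2\mu/\varepsilon^2\rceil$ proves both upper bounds.

For the lower bound, use theorem 7(b) with $\eta$-probes, $k_v=n-1$ at the leaves, and $k_v=0$ elsewhere. The class constructed in appendix A is then a subclass of ours, and enlarging a class can only increase the excess loss.

The number of reached leaves is generation $H$ of a branching process with offspring mean $b\eta$ and variance $b^2\eta(1-\eta)$. Hence $\mu=(n-1)d^\gamma$, and the variance formula for branching processes gives
$$\kappa\le1+\frac{b^2\eta(1-\eta)}{b\eta(b\eta-1)}=\frac{b-1}{b\eta-1}.$$
This bound does not depend on $n$ or $d$, and the result follows. ∎

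## 6. Related Work

The hierarchical model, the quantity $\bar I$, and the combinatorial prior are due to Seldin and Tishby (n.d.), who build on McAllester (1999). The closest PAC-Bayesian precedent for a discount is the dropout bound of McAllester (2013), where the cost of the weights is multiplied by the probability of retaining them. There the dropped parameters are absent from the prediction. Theorem 1 allows a discount for noise that does not remove them.

Information decay in noisy circuits was quantified by Evans and Schulman (1999). Polyanskiy and Wu (2017) related it to percolation and to the less noisy order, and lemma 5 is a variant of their argument. The passage from the KL-divergence to $\chi^2$ in the proof of theorem 4 is the easy direction of a characterization by Makur and Polyanskiy (2018). The link to generalization comes from the fact that a single transcript serves all inputs $x$. Its information can therefore be divided among the $N$ examples, as in (5).

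Lemma 2 belongs to the family of mutual information bounds (Xu and Raginsky, 2017). It uses the ideas of treating one example at a time (Bu et al., 2020) and of measuring information in predictions or losses (Harutyunyan et al., 2021; Hellström and Durisi, 2022). Conditioning on a bad event to obtain a tail bound goes back to Csiszár (1984) and Marton (1986).

Contraction coefficients have appeared in generalization bounds before. Zhang et al. (2018) and He and Goldfeld (2024) apply them along a chain of layers to obtain bounds in expectation. Fathollah Pour and Ashtiani (2022) use noise between layers to control covering numbers. Our bounds assign a separate, data-dependent weight to each node of an arbitrary feed-forward graph, hold with high probability, and have converses on every such graph.

Bounds based on products of Lipschitz constants (Golowich et al., 2018; Kocabay et al., 2026) apply to deterministic compositions and are not directly comparable with ours.

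## 7. Discussion and Future Work

For feed-forward graphical models, the idea that generalization depends on the information that reaches the output has a precise form. The relevant complexity is the description length seen by a percolation process. In the supercritical hierarchies of section 5.2, its mean determines the sample complexity up to a logarithmic factor.

The converses are worst-case statements over tables with given probes, so a particular network may generalize better. The discount from $\eta$-probes also disappears when a table has two rows with disjoint supports for the same input $x$.

We have not treated density estimation, or predictions obtained by conditioning in an undirected model. Neither is covered by lemma 5. We also give no efficient algorithm for minimizing the bounds. On a tree, the penalty in theorem 8 can be evaluated in one pass once the contraction coefficients are known. It would be useful to find out how well it performs as a regularizer.

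## Appendix A. Proof of Theorem 7(b)

Let $x=(x_1,\dots,x_s)$ with $x_v\in\{0,\dots,k_v\}$. Let $\Theta_v$ be the set of Boolean functions on $\{0,\dots,k_v\}$ that vanish at $0$. Use (11) with $f_v(x)=\theta_v(x_v)$.

Put $J=\lceil\kappa\mu\rceil$. Since $\Gamma$ takes nonnegative integer values, $\kappa\mu=\mathbb E\Gamma^2/\mathbb E\Gamma\ge1$. Hence $J\le2\kappa\mu$ and $\mathbb E\Gamma^2\le J\mu$.

For each $v$, independently choose a uniform subset $I_v\subseteq\{1,\dots,J\}$ of size $\min(k_v,J)$. Let $g_t$ be the probability that $\mathcal R$ contains a node $v$ with $t\in I_v$. Averaging over the subsets,
$$\mathbb Eg_t\ge1-\mathbb Ee^{-\Gamma/J}\ge\frac\mu J-\frac{\mathbb E\Gamma^2}{2J^2}\ge\frac{\mu}{2J}\ge\frac1{4\kappa}.$$
Fix subsets for which $\frac1J\sum_tg_t\ge1/(4\kappa)$. Define the input $x^{(t)}$ by letting $x_v^{(t)}$ be the rank of $t$ in $I_v$, or $0$ if $t\notin I_v$. For any $\sigma\in\{0,1\}^J$, node $v$ can store the bits $(\sigma_t)_{t\in I_v}$. The resulting network predicts $1$ on $x^{(t)}$ with probability $\sigma_tg_t$.

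The rest is the standard hypercube argument. Put $\tau=16\kappa\varepsilon\le1/2$. Under $p_\sigma$, draw $t$ uniformly and output $x^{(t)}$, with a label that equals $\sigma_t$ with probability $(1+\tau)/2$. A predictor that outputs $1$ on $x^{(t)}$ with probability $\phi_t$ has loss
$$\frac12-\frac\tau J\sum_t(2\sigma_t-1)\Big(\phi_t-\frac12\Big). \tag{12}$$
Let $\sigma$ be uniform. Substituting $\phi_t=\sigma_tg_t$ shows that the best network has mean loss at most $\frac12-\frac{\tau}{8\kappa}$.

If $\sigma$ and $\sigma'$ differ in one coordinate, then
$$D(p_\sigma^N\|p_{\sigma'}^N)\le\frac NJ\,\tau\ln\frac{1+\tau}{1-\tau}\le\frac{4\tau^2N}J.$$
By Pinsker's inequality, the total variation distance is at most $\tau\sqrt{2N/J}$. By the assumption on $N$ and the inequality $J\ge\kappa\mu$, this is at most $1/(8\kappa)$. For the output of any learning algorithm, therefore,
$$\mathbb E\Big[(2\sigma_t-1)\Big(\phi_t-\frac12\Big)\Big]=\frac12\Big(\mathbb E[\phi_t\mid\sigma_t=1]-\mathbb E[\phi_t\mid\sigma_t=0]\Big)\le\frac1{16\kappa}.$$
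By (12), its mean loss is at least $\frac12-\frac\tau{16\kappa}$. Its mean excess loss, averaged over $\sigma$, is thus at least $\tau/(16\kappa)=\varepsilon$. The same holds for at least one $\sigma$. ∎

## References

R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 1976.

Y. Bu, S. Zou, and V. Veeravalli. Tightening mutual information-based bounds on generalization error. *IEEE Journal on Selected Areas in Information Theory*, 2020.

I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 1984.

W. Evans and L. Schulman. Signal propagation and noisy circuits. *IEEE Transactions on Information Theory*, 1999.

A. Fathollah Pour and H. Ashtiani. Benefits of additive noise in composing classes with bounded capacity. *NeurIPS*, 2022.

N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

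H. Harutyunyan, M. Raginsky, G. Ver Steeg, and A. Galstyan. Information-theoretic generalization bounds for black-box learning algorithms. *NeurIPS*, 2021.

H. He and Z. Goldfeld. Information-theoretic generalization bounds for deep neural networks. arXiv:2404.03176, 2024.

F. Hellström and G. Durisi. A new family of generalization bounds using samplewise evaluated CMI. *NeurIPS*, 2022.

Ş. T. Kocabay, T. R. Akkuş, and K. Yalçın. Sample complexity of scientific discovery: PAC learnability of compositional function trees. arXiv:2606.29331, 2026.

J. Körner and K. Marton. Comparison of two noisy channels. In *Topics in Information Theory*, 1977.

A. Makur and Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory*, 2018.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 1986.

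A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.

D. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 1999.

D. McAllester. A PAC-Bayesian tutorial with a dropout bound. arXiv:1307.2118, 2013.

O. Ordentlich and Y. Polyanskiy. Strong data processing constant is achieved by binary inputs. *IEEE Transactions on Information Theory*, 2022.

J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer, 2017.

M. Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. *Journal of Machine Learning Research*, 2002.

Y. Seldin and N. Tishby. A PAC-Bayesian approach to unsupervised learning with application to co-clustering analysis. Manuscript, n.d.

A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

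J. Zhang, T. Liu, and D. Tao. An information-theoretic view for deep learning. arXiv:1804.09060, 2018.
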